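# Minimax density deconvolution with unknown asymmetric errors and a growing number of replicates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ latent variables is measured $k\ge3$ times with independent, identically distributed additive errors. The error law is unknown and need not be symmetric. It is centered, has bounded variance and is ordinary smooth of order $\alpha>3/2$. For target densities of Sobolev regularity $\beta\ge1$, we determine the minimax $\mathbb L^2$-risk as a function of both $n$ and $k$. The bounds match up to constants, except for a factor $(\log k)^\beta$ near one critical curve when $\alpha\ge\beta+3/2$. Not knowing the error law creates two barriers, at the frequencies $(nk^{5/2})^{1/(4\alpha)}$ and $(nk^{7/2})^{1/(4\alpha+1)}$. The first is a spectral threshold which plays no role for bounded $k$, and we prove its necessity by a percolation argument. We deduce the exact polynomial growth of $k$ at which the error law can be learned at no cost. A fully data driven estimator attains the rate up to a logarithmic factor.

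**MSC subject classifications:** Primary 62G07; secondary 62C20.

**Keywords and phrases:** Deconvolution, information percolation, minimax rates, panel data, replicate observations, spectral methods.

**Contents**

1. Introduction
2. Statistical model, estimation procedure and risk bounds
3. Minimax rates and data driven estimation
4. Illustrations
5. Concluding remarks
6. Proofs

## 1. Introduction

This paper asks how far repeated measurements can replace knowledge of the error distribution in density deconvolution.

**Model.** One observes
$$Y_{j,l}=X_j+\varepsilon_{j,l},\qquad j=1,\dots,n,\quad l=1,\dots,k. \tag{1}$$
The variables $X_j$ and $\varepsilon_{j,l}$ are real and mutually independent, with unknown densities $f$ and $g$ respectively. The goal is to estimate $f$.

Optimal rates for a single measurement with known $g$ are classical, see [9]. For replicates with unknown symmetric errors, $g$ can be estimated from differences [10, 8]. Kappus and Mabon [12] proved oracle inequalities in that setting for $k=2$. They pointed out that skew errors call for a different method, and that they knew of no published minimax lower bound for the loss caused by estimating $g$.

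Without symmetry, the usual tool is Kotlarski's identity [14]. It underlies the upper bounds of [17, 7, 15, 6], which concern two replicates and require that the characteristic function of $X$ has no zeros. Logarithmic rates under very weak assumptions on the noise are obtained in [5].

The optimality theory of Delaigle, Hall and Meister [8] keeps the number of replicates bounded, and these authors note that the behavior can change when it is not. The literature on long panels lets $k$ grow and corrects the bias of estimators based on individual means [19, 11]. The closest result that is minimax in both sample sizes is that of Lee and Kennedy [16] for binomial mixtures, where the observation kernel is known.

We solve the minimax problem in (1) jointly in $n$ and $k\ge3$. The errors are unknown, centered, of bounded variance and ordinary smooth of order $\alpha>3/2$, and $f$ has Sobolev regularity $\beta\ge1$. We assume no symmetry, no moment of $X$ and no lower bound on the characteristic function of $X$. Put
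$$m_\infty=n^{\frac1{2\beta+1}},\qquad m_0=\sqrt{k\log(e+nk^{-\beta-1/2})},$$
$$m_1=(nk^{3/2})^{\frac1{2\alpha+2\beta+1}},\qquad m_2=(nk^{5/2})^{\frac1{4\alpha}},\qquad m_3=(nk^{7/2})^{\frac1{4\alpha+1}},$$
and
$$m_\star=\min\big\{m_\infty,\ \max\{m_0,\ \min(m_1,m_2,m_3)\}\big\}. \tag{2}$$
The minimax risk is of order $m_\star^{-2\beta}$. The only exception occurs for $\alpha\ge\beta+3/2$ and $n=k^{2\alpha-5/2+o(1)}$, where our bounds may differ by $(\log k)^\beta$.

The terms $m_\infty$, $m_0$ and $m_1$ are present even when $g$ is known, and $m_0$ has a counterpart in [16]. Our subject is $m_2$ and $m_3$, which describe the price of not knowing $g$.

To see where they come from, note that the replicates locate $X_j$ to within $k^{-1/2}$. This allows one to pool a window of about $\sqrt k$ neighboring frequencies. The squared signal to noise ratio of the window at frequency $u$ is
$$\rho(u)=k^{3/2}u^{-2\alpha}.$$
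Two problems arise when $g$ is unknown.

- The pooling weights form an unknown vector of dimension about $\sqrt k$. It can be found as a leading eigenvector if $n\rho(u)^2\gg\sqrt k$, that is, if $u\ll m_2$.
- The phase of the error characteristic function must be carried from the origin through about $u/\sqrt k$ windows. The accumulated error is small if $n\rho(u)^2\gg u/\sqrt k$, that is, if $u\ll m_3$.

We prove that no estimator circumvents either barrier.

Several ingredients have antecedents. Recovering a Fourier phase from correlations between neighboring frequencies goes back to speckle imaging [13], and related recursions are used in multireference alignment [3]. The barrier $m_2$ is of the kind found for spiked random matrices [2]. Our lower bound for it adapts the information percolation method of Polyanskiy and Wu [20] and Abbe and Boix-Adserà [1]. That method is designed for independent observations attached to edges, whereas here each individual carries information on all frequencies at once. Proposition 6.5 is what makes the comparison possible.

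Section 2 contains the assumptions, the estimators and their risk bounds. Section 3 states the main results, Section 4 displays the resulting regimes and Section 5 lists what remains open. The proofs are in Section 6.

## 2. Statistical model, estimation procedure and risk bounds

### 2.1. Notations

We write $\varphi^*(u)=\int e^{iux}\varphi(x)\,dx$ and $\langle u\rangle=1+|u|$. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and $x^\dagger$ is the conjugate transpose. The norm $\|\cdot\|$ is the $\mathbb L^2$, Euclidean or operator norm, according to its argument. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $\alpha,\beta,A,L$ below. They never depend on $n$ or $k$.

### 2.2. Statistical model and estimators

Throughout, $n\ge2$, $k\ge3$, and the following assumptions hold.

**(A1)** $f$ belongs to the class $\mathcal F$ of densities with $\int\langle u\rangle^{2\beta}|f^*(u)|^2du\le L$, where $\beta\ge1$ and $L>0$.

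**(A2)** $g$ belongs to the class $\mathcal G$ of centered densities with variance at most $A$ and
$$A^{-1}\langle u\rangle^{-\alpha}\le|g^*(u)|\le A\langle u\rangle^{-\alpha},\qquad u\in\mathbb R.$$
Here $\alpha>3/2$, and $A$ is at least the constant $A_0(\alpha)$ of Lemma 6.3.

The condition $A\ge A_0(\alpha)$ is used only for lower bounds. For large $A$, examples are the Laplace laws ($\alpha=2$) and the centered gamma laws of shape $\alpha$.

Split the individuals into a pilot sample of size $\lfloor n/2\rfloor$ and a main sample of size $\lceil n/2\rceil$. Denote the two empirical means by $\hat{\mathbb E}_1$ and $\hat{\mathbb E}_2$, and drop the index of the individual.

Let $q=\lfloor k/5\rfloor\vee1$ and $D=\lfloor\sqrt q\rfloor$. Take disjoint groups $G_1,\dots,G_5$ of $q$ replicates each, with averages $Z_1,\dots,Z_5$. If $k\le4$, then $D=1$ and only the first three groups occur in the formulas below. The averaged error has characteristic function
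$$h(u)=g^*(u/q)^q=|h(u)|e^{i\vartheta(u)},$$
where $\vartheta$ is continuous and $\vartheta(0)=0$.

We estimate $f^*(u)$ for $u\ge0$ and extend to $u<0$ by conjugation.

**Low frequencies.** Since the errors are centered, we have the Kotlarski type identities
$$\mathbb E\cos(u(Z_1-Z_2))=|h(u)|^2,\qquad \mathbb E\big[(Z_1-Z_3)\cos(u(Z_1-Z_2))\big]=\vartheta'(u)|h(u)|^2. \tag{3}$$
We regularize the denominator at the level $n^{-1/2}$, as in [18, 12], and set
$$\tilde H(u)=\hat{\mathbb E}_1[\cos(u(Z_1-Z_2))]\vee n^{-1/2},\qquad 
\hat\vartheta(u)=\int_0^u\frac{\hat{\mathbb E}_2[(Z_1-Z_3)\cos(s(Z_1-Z_2))]}{\tilde H(s)}\,ds,$$
$$\hat f^*_{\rm lo}(u)=\frac{\hat{\mathbb E}_2[e^{iuZ_1}]\,e^{-i\hat\vartheta(u)}}{\tilde H(u)^{1/2}}. \tag{4}$$

**High frequencies.** For $u>\sqrt q$, let $B=\lceil u/\sqrt q\rceil$, $d=u/B$ and $\delta=d/D$. Then $\sqrt q/2\le d\le\sqrt q$ and $1/2\le\delta\le2$. For $b=1,\dots,B$, define $\xi_b\in\mathbb C^D$ by
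$$\xi_{b,t}=q^{-1/2}\sum_{l\in G_1}\exp\big(ibdY_l+it\delta(Y_l-Z_4)\big),\qquad t=0,\dots,D-1.$$
Define $\xi_b'$ in the same way from $G_2$ and $Z_5$. Let $\hat v_b$ be a measurably chosen unit eigenvector for the largest eigenvalue of
$$\hat M_b=\tfrac12\hat{\mathbb E}_1\big[\xi_b\xi_b'^\dagger+\xi_b'\xi_b^\dagger\big].$$
Put $T_b=\hat v_b^\dagger\xi_b$, $T_b'=\hat v_b^\dagger\xi_b'$ and $T_0'=1$. With $\arg 0=0$, the phase estimator is
$$\hat\theta(u)=\sum_{b=1}^B\arg\hat{\mathbb E}_2\big[T_b\overline{T'_{b-1}}e^{-idZ_3}\big]+B\hat\vartheta(d).$$
Finally, with the constant $c_0$ of Lemma 6.1, let
$$\hat f^*_{\rm hi}(u)=\frac{\hat{\mathbb E}_2[T_B]\,e^{-i\hat\theta(u)}}{\big(\operatorname{Re}\hat{\mathbb E}_2[T_B\overline{T_B'}]\vee c_0\rho(u)\big)^{1/2}}. \tag{5}$$
Estimators of $f$ are obtained by spectral cutoff and Fourier inversion.

### 2.3. Upper risk bounds

**Proposition 2.1.** *Assume (A1) and (A2).*

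*(i) For all $u\ge0$,*
$$\mathbb E|\hat f^*_{\rm lo}(u)-f^*(u)|^2+\mathbb E|\hat\vartheta(u)-\vartheta(u)|^2\lesssim n^{-1}e^{Cu^2/k}.$$

*(ii) There is a constant $c_1\in(0,1)$ such that, for $\sqrt q<u\le c_1(m_1\wedge m_2)$,*
$$\mathbb E|\hat f^*_{\rm hi}(u)-f^*(u)|^2\lesssim\frac{u^{2\alpha}}{nk^{3/2}}+|f^*(u)|^2\Big(\frac{u^{4\alpha+1}}{nk^{7/2}}+\frac{u^2}{nk}\Big). \tag{6}$$

**Remark 1.** As in the risk bounds of [12], the cost of estimating the error law is multiplied by $|f^*|^2$. The function $f^*$ never appears in a denominator, so it may vanish on whole intervals.

## 3. Minimax rates and data driven estimation

Define the minimax risks for unknown and for known errors by
$$\mathcal R(n,k)=\inf_{\hat f}\sup_{f\in\mathcal F,\,g\in\mathcal G}\mathbb E\|\hat f-f\|^2,\qquad 
\mathcal R^\circ(n,k)=\sup_{g\in\mathcal G}\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2.$$
Our main result is the following.

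**Theorem 3.1.** *Assume (A1) and (A2), and define $m_\star$ by (2). For all $n\ge2$ and $k\ge3$,*
$$(\log k)^{-\beta}m_\star^{-2\beta}\lesssim\mathcal R(n,k)\lesssim m_\star^{-2\beta}.$$
*Moreover, $\mathcal R(n,k)\asymp m_\star^{-2\beta}$ in each of the following cases:*

*(a) $\alpha<\beta+3/2$;*

*(b) $|\log n/\log k-(2\alpha-5/2)|\ge\delta_0$ for a fixed $\delta_0>0$, on which the constants may then depend.*

The lower bound has three separate sources.

**Proposition 3.2.** *Assume (A1) and (A2). Then:*

*(i) $\mathcal R(n,k)\ge\mathcal R^\circ(n,k)\asymp\big(m_\infty\wedge(m_0\vee m_1)\big)^{-2\beta}$.*

*(ii) $\mathcal R(n,k)\gtrsim\big(\sqrt{k\log k}\vee m_3\big)^{-2\beta}$.*

*(iii) If $\alpha>2$, then, uniformly in $t\ge1$,*
$$\mathcal R(n,k)\gtrsim\big(\sqrt{k\log k}\ \vee\ e^{Ct^2}m_2\ \vee\ t^{-1}\sqrt k\log k\big)^{-2\beta}.$$

These results determine how many replicates make up for an unknown error law.

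**Corollary 3.3.** *Assume (A1) and (A2), and let $k\asymp n^\gamma$ with $\gamma\ge0$. Put*
$$\lambda=\min\big\{2,\max(0,\ \alpha-\beta,\ 2\alpha-2\beta-1)\big\},\qquad \gamma_\star=\frac{2\lambda}{4\alpha+4\beta+2-3\lambda}.$$
*If $\gamma\ge\gamma_\star$, then $\mathcal R/\mathcal R^\circ$ stays bounded as $n\to\infty$. If $\gamma<\gamma_\star$, it grows at least like a positive power of $n$.*

The cutoff and the floor in (5) depend on the class parameters. We can remove this dependence by thresholding at $t_n=n^{-1/2}\log n$. For $0\le u\le n^{1/3}$, define $\tilde f^*(u)$ in three steps.

1. Use (4) if $u\le\sqrt q$. Otherwise use (5), with $t_n$ in place of $c_0\rho(u)$.
2. Replace the value by zero if the modulus of the numerator is less than $t_n$.
3. Project the result on the closed unit disc, as in [12].

Put $\tilde f^*(u)=0$ for $u>n^{1/3}$. The resulting estimator $\tilde f$ uses none of $\alpha,\beta,A,L$.

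**Theorem 3.4.** *Under (A1) and (A2), for all $n\ge2$ and $k\ge3$,*
$$\mathbb E\|\tilde f-f\|^2\lesssim(\log n)^{2\beta}m_\star^{-2\beta}.$$

## 4. Illustrations

Take $\beta=1$ and $k\asymp n^\gamma$. Theorem 3.1 gives $\mathcal R=n^{-e(\gamma)+o(1)}$. The table shows the exponent belonging to each term of (2), and the range of $\gamma$ in which that term determines the rate.

| Active term | $m_3$ | $m_2$ | $m_1$ | $m_0$ | $m_\infty$ |
|---|---|---|---|---|---|
| $e(\gamma)$ | $\frac{2+7\gamma}{4\alpha+1}$ | $\frac{2+5\gamma}{4\alpha}$ | $\frac{2+3\gamma}{2\alpha+3}$ | $\gamma$ | $\frac23$ |
| $\alpha=2$ | $[0,\frac2{11}]$ | – | $[\frac2{11},\frac12]$ | $[\frac12,\frac23]$ | $[\frac23,\infty)$ |
| $\alpha=9/4$ | $[0,\frac2{13}]$ | $[\frac2{13},\frac27]$ | $[\frac27,\frac49]$ | $[\frac49,\frac23]$ | $[\frac23,\infty)$ |
| $\alpha=3$ | $[0,\frac2{19}]$ | $[\frac2{19},\frac27]$ | – | $[\frac27,\frac23]$ | $[\frac23,\infty)$ |

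The row $\alpha=9/4$ shows that all five terms of (2) are needed. For errors as smooth as the Laplace law, the price of not knowing $g$ disappears at $k\asymp n^{2/11}$. For these errors and $k\asymp n^{1/3}$, the risk is of order $n^{-3/7}$. This is smaller than the classical rate $(nk)^{-2/7}\asymp n^{-8/21}$ for $nk$ unreplicated observations with a known error law.

## 5. Concluding remarks

For bounded $k$ one has $m_2\gtrsim m_3$, so the spectral barrier cannot be seen in a theory with a fixed number of replicates. Its proof uses error densities whose Fourier phases vary irregularly. The usual condition (A2) allows such densities, because it restricts only the modulus of $g^*$. Further restrictions on the phase may lead to faster rates.

We have not closed the logarithmic gap on the critical curve, and we do not claim that the logarithm in Theorem 3.4 is necessary. The cases $k=2$, $\alpha\le3/2$ and $\beta<1$ are not treated.

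## 6. Proofs

### 6.1. Preliminaries

We use Bernstein's inequality in the following form [4]. Let $W$ be a complex random variable with $\mathbb E|W|^p\le Cp!(CD)^{p-2}$ for all integers $p\ge2$. Then the mean of $n'\asymp n$ independent copies deviates from $\mathbb EW$ by more than $y$ with probability at most
$$4\exp\big(-cn(y^2\wedge y/D)\big). \tag{7}$$

We also use two standard reductions [21, Chapter 2].

- *Assouad's lemma.* Suppose that $\|f_z-f_{z'}\|^2$ equals $\Delta$ times the Hamming distance of $z,z'\in\{\pm1\}^m$. If the laws of one individual satisfy $\chi^2\le1/(4n)$ for neighboring $z,z'$, the minimax risk is $\gtrsim m\Delta$.
- *Le Cam's lemma.* Suppose that two priors fix the target at $f_+$ and $f_-$ respectively. If the induced laws of the data have total variation distance at most $1/2$, the minimax risk is $\gtrsim\|f_+-f_-\|^2$.

By (A2), $|g^*(s)|\ge(1-As^2/2)\vee A^{-1}\langle s\rangle^{-\alpha}\ge e^{-Cs^2}$. Hence
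$$|h(s)|\ge e^{-Cs^2/k},\qquad s\in\mathbb R. \tag{8}$$

Fix $u>\sqrt q$, and put $\rho_b=\rho(bd)$ and $\rho_0=1$. Since $d\asymp\sqrt k$ and $\alpha>3/2$, we have $\rho(u)\lesssim\rho_b\lesssim1$ for $0\le b\le B$.

A superscript $\circ$ means that a statistic is computed from the errors instead of the observations. Thus $\xi_b=e^{ibdX}\xi_b^\circ$. The families $(\xi_b^\circ)_b$ and $(\xi_b'^\circ)_b$ are independent and have the same law. Let $v_b=\mathbb E\xi_b^\circ$.

**Lemma 6.1.**

*(i) There is a constant $c_0>0$ with $4c_0\rho_b\le\|v_b\|^2\lesssim\rho_b$.*

*(ii) Conditionally on $Z_4^\circ$, the mean of $\xi_b^\circ$ has squared norm $\lesssim\rho_b$. For any vectors $x_b$, the conditional variance of $\sum_bx_b^\dagger\xi_b^\circ$ is $\lesssim\sum_b\|x_b\|^2$.*

*(iii) For a unit vector $x$, the variables $x^\dagger\xi_b$ and $x^\dagger\xi_b\,\overline{x^\dagger\xi_b'}$ satisfy the moment condition for (7).*

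*Proof.* The coordinates of the conditional mean are $\sqrt q\,g^*(bd+t\delta)e^{-it\delta Z_4^\circ}$. Those of $v_b$ are $\sqrt q\,g^*(bd+t\delta)\overline{h(t\delta)}$. The assertions on the means follow from (A2), (8) and $qD\asymp k^{3/2}$.

The frequencies $bd+t\delta=(bD+t)\delta$ are distinct points of $\delta\mathbb Z$. For any finite sequence $(y_j)$,
$$\mathbb E\Big|\sum_jy_je^{ij\delta\varepsilon}\Big|^2\le\sum_{s\in\mathbb Z}|g^*(s\delta)|\sum_j|y_j|^2\lesssim\sum_j|y_j|^2.$$
This proves the variance bound.

Let $W=x^\dagger\xi_b^\circ$. Conditionally on $Z_4^\circ$, it is a bounded constant plus $q^{-1/2}$ times a sum of $q$ independent centered variables. These have bounded variance and modulus at most $2\sqrt D$. Hence $\mathbb E|W|^4\lesssim1+D/q\lesssim1$, and Hoeffding's inequality gives $(\mathbb E|W|^p)^{1/p}\lesssim\sqrt{pD}$. For an independent copy $W'$,
$$\mathbb E|WW'|^p=(\mathbb E|W|^p)^2\le\mathbb E|W|^4\,\mathbb E|W|^{2p-4}\le Cp!(CD)^{p-2}.$$
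Since $\mathbb E|W|^p\le1+\mathbb E|WW'|^p$, both claims in (iii) follow. ∎

Put $\mu_b=\hat v_b^\dagger v_b$ and $\mu_0=1$. Consider the event, determined by the pilot sample,
$$\mathcal E=\{|\mu_b|^2\ge2c_0\rho_b\text{ for }b=1,\dots,B\}.$$

**Lemma 6.2.** *If $c_1$ is small enough and $\sqrt q<u\le c_1(m_1\wedge m_2)$, then $\mathbb P(\mathcal E^c)\lesssim B/(n\rho(u)^2)$.*

*Proof.* We have $\mathbb E\hat M_b=v_bv_b^\dagger$. If $\|\hat M_b-v_bv_b^\dagger\|\le\|v_b\|^2/4$, then
$$|\mu_b|^2\ge\hat v_b^\dagger\hat M_b\hat v_b-\|v_b\|^2/4\ge\|v_b\|^2/2\ge2c_0\rho_b.$$
The unit sphere of $\mathbb C^D$ has a $1/4$-net with at most $81^D$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net. By (7), window $b$ therefore fails with probability at most
$$4\cdot81^De^{-c(x\wedge y)},\qquad x=n\rho(u)^2,\quad y=n\rho(u)/D.$$
The restriction on $u$ gives $x\ge c_1^{-4\alpha}\sqrt k\ge c_1^{-4\alpha}D$. It also gives $m_1\ge D$ and $y\ge c_1^{-2\alpha}m_1^{2\beta+1}/D\ge c_1^{-2\alpha}D$.

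For small $c_1$, the factor $81^D$ is thus absorbed, and the failure probability is $\lesssim x^{-1}+y^{-2}$. Finally, $y^2/x=n/D^2\gtrsim n\rho(u)/D^2\ge1$. Summing over $b$ completes the proof. ∎

### 6.2. Proof of the upper bounds

**Proof of Proposition 2.1.** (i) Let $H=|h|^2$. The difference $H-\tilde H$ has fourth moment $\lesssim n^{-2}$, and
$$\frac1{\tilde H}-\frac1H=\frac{H-\tilde H}{H^2}+\frac{(H-\tilde H)^2}{H^2\tilde H}.$$
Hence $\mathbb E|1/\tilde H-1/H|^2\lesssim n^{-1}H^{-4}$.

The numerator of the integrand in $\hat\vartheta$ is independent of $\tilde H$. It has variance $\lesssim1/(nq)$ and second moment $\lesssim1/q$. By (3), (8) and Minkowski's inequality,
$$\mathbb E|\hat\vartheta(u)-\vartheta(u)|^2\lesssim\frac{u^2}{nq}e^{Cu^2/k}\lesssim n^{-1}e^{C'u^2/k}.$$
The bound for $\hat f^*_{\rm lo}$ now follows from
$$|\hat f^*_{\rm lo}-f^*|\le|1/\tilde H-1/H|+\big(|\hat{\mathbb E}_2e^{iuZ_1}-f^*h|+|\hat\vartheta-\vartheta|\big)/|h|.$$

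(ii) Write $\rho=\rho(u)$, and let $\mathbb E'$ denote expectation given the pilot sample. The variables
$$L_b=T_b\overline{T'_{b-1}}e^{-idZ_3}$$
do not depend on $X$. Their means are $\ell_b=\mathbb E'L_b=\mu_b\overline{\mu_{b-1}}\,\overline{h(d)}$. On $\mathcal E$, we have $|\ell_b|^2\gtrsim\rho_b\rho_{b-1}\gtrsim\rho^2$, and the phases telescope:
$$\theta:=\arg\mu_B=\sum_{b=1}^B\arg\ell_b+B\vartheta(d)\pmod{2\pi}.$$

Condition on $Z_3^\circ,Z_4^\circ,Z_5^\circ$ and apply Lemma 6.1(ii), first to the group $G_1$ and then to $G_2$. For coefficients $y_b$ depending only on the pilot sample, this gives
$$\mathbb E'\Big|\sum_by_bL_b\Big|^2\lesssim\Big(\sum_b|y_b|\sqrt{\rho_b\rho_{b-1}}\Big)^2+\sum_b|y_b|^2. \tag{9}$$
Let $\Delta_b=\hat{\mathbb E}_2[L_b]/\ell_b-1$. Apply (9) with $y_b=1/\ell_b$, both to the whole sum and to its single terms. On $\mathcal E$, we obtain
$$\mathbb E'\Big|\sum_b\Delta_b\Big|^2+\sum_b\mathbb E'|\Delta_b|^2\lesssim\frac{B^2}n+\frac B{n\rho^2}.$$
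For every complex $z$, $|\arg(1+z)-\operatorname{Im}z|\le C|z|^2$. Also, $(1\wedge x)^2\le x$ for $x\ge0$. Therefore
$$|e^{i\hat\theta}-e^{i\theta}|^2\lesssim\Big|\sum_b\Delta_b\Big|^2+\sum_b|\Delta_b|^2+B^2|\hat\vartheta(d)-\vartheta(d)|^2.$$
Together with (i), this yields
$$\mathbb E\big[|e^{i\hat\theta}-e^{i\theta}|^2\mathbb 1_{\mathcal E}\big]\lesssim\frac{B^2}n+\frac B{n\rho^2}. \tag{10}$$

Let $P$ be the square of the denominator in (5). Since $\mathbb E'T_B=f^*(u)\mu_B$, we decompose
$$\hat f^*_{\rm hi}-f^*=\frac{(\hat{\mathbb E}_2T_B-\mathbb E'T_B)e^{-i\hat\theta}}{\sqrt P}+f^*\Big(\frac{\mu_Be^{-i\hat\theta}}{\sqrt P}-1\Big).$$
The first term has second moment $\lesssim1/(n\rho)$, because $P\ge c_0\rho$. The last bracket is always bounded, because $|\mu_B|^2\lesssim\rho$. On $\mathcal E$,
$$\big||\mu_B|/\sqrt P-1\big|\le\big|\operatorname{Re}\hat{\mathbb E}_2[T_B\overline{T_B'}]-|\mu_B|^2\big|\big/(c_0\rho),$$
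and the right-hand side has second moment $\lesssim1/(n\rho^2)$. By (10) and Lemma 6.2, the second moment of the bracket is thus $\lesssim B^2/n+B/(n\rho^2)$. Since $B\asymp u/\sqrt k$, this proves (6). ∎

**Upper bounds in Theorem 3.1 and Proposition 3.2(i).** Put $\bar m=m_\infty\wedge m_1\wedge m_2\wedge m_3$, so that $m_\star=(m_\infty\wedge m_0)\vee\bar m$. It suffices to attain the rate belonging to each of these two terms.

First use (4) on $|u|\le m=c(m_\infty\wedge m_0)$. The risk is $\lesssim m^{-2\beta}+me^{Cm^2/k}/n$. Let $x=nk^{-\beta-1/2}$. If $x\le1$, the exponential is bounded and $m^{2\beta+1}\le n$. If $x>1$ and $c$ is small, then
$$m^{2\beta+1}e^{Cm^2/k}\le k^{\beta+1/2}(\log(e+x))^{\beta+1/2}(e+x)^{1/2}\lesssim n.$$
In both cases the risk is $\lesssim m^{-2\beta}$.

Next take the cutoff $c_1\bar m$, and use (4) for $u\le\sqrt q$ and (5) beyond. By Proposition 2.1 and $\beta\ge1$, the risk is at most a constant times
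$$\bar m^{-2\beta}+\frac{\bar m}n+\frac{\bar m^{2\alpha+1}}{nk^{3/2}}+\frac{1\vee\bar m^{4\alpha+1-2\beta}}{nk^{7/2}}\lesssim\bar m^{-2\beta}.$$

If $g$ is known, replace (5) by $\hat{\mathbb E}_2[v_B^\dagger\xi_B]/\|v_B\|^2$. This estimator is unbiased, with variance $\lesssim1/(n\rho(u))$. The same calculation then applies with $m_\infty\wedge m_1$ in place of $\bar m$, and without the last term. ∎

**Proof of Theorem 3.4.** Since $|\tilde f^*|\le1$, we may assume that $n$ is large. Fix $u\le n^{1/3}$. Let $\mu=h(u)$ if $u\le\sqrt q$, and $\mu=\mu_B$ otherwise.

Let $\Omega$ be the event that the empirical means in the numerator and the denominator are within $t_n/2$ of $f^*(u)\mu$ and $|\mu|^2$ respectively. In the high frequency case, $D\le n^{1/3}$. Hence (7), or Hoeffding's inequality at low frequencies, gives $\mathbb P(\Omega^c)\lesssim n^{-2}$. Because of the projection, the events $\Omega^c$ contribute $O(1/n)$ to the integrated risk.

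On $\Omega$, the squared denominator is at least $|\mu|^2/2$. At low frequencies this uses (8). A numerator that survives the thresholding has modulus at most $2|f^*(u)\mu|$. Consequently,
$$|\tilde f^*(u)-f^*(u)|\le4|f^*(u)|\quad\text{on }\Omega. \tag{11}$$
Let $m=cm_\star/\log n\le n^{1/3}$, with $c$ small. By (11), the frequencies beyond $m$ contribute $\lesssim m^{-2\beta}$.

For $u\le m\wedge\sqrt q$, thresholding changes (4) by $O(t_n)$ on $\Omega$.

If $m>\sqrt q$, then $m_\star=\bar m$, since $m_0\lesssim\sqrt{k\log n}$. For $\sqrt q<u\le m$, the inequality $\rho(m_2)\ge n^{-1/2}$ then gives $c_0\rho(u)\ge t_n$. On $\Omega\cap\mathcal E$, neither floor is active, and thresholding changes (5) by at most $t_n/\sqrt{c_0\rho(u)}$. On $\Omega\cap\mathcal E^c$, we use (11) and Lemma 6.2.

Thus, for $u\le m$, the bounds of Proposition 2.1 hold for $\tilde f^*$ up to a factor $\log^2n$. The total risk is $\lesssim m^{-2\beta}+m_\star^{-2\beta}\log^2n$, which proves the claim. ∎

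### 6.3. A technical auxiliary result

We construct families of densities for which the $\chi^2$-divergence is controlled by a random walk on the frequencies.

Let $\nu=\lceil k^{1/(2\alpha-1)}\rceil$. Then $2\le\nu\le2\sqrt k$ and $k\nu^{1-2\alpha}\le1$. Define real even functions $\varphi,\psi$ of unit $\mathbb L^2$-norm by
$$\varphi^*(p)\propto(1-2|p|)_+,\qquad \psi^*(p)\propto\langle p\rangle^{-\alpha}\big(1-|p|/(4\nu)\big)_+.$$
Both normalizing constants are of order one. Put $\kappa=\varphi^2$, $g_1=\psi^2$ and $g_0=\kappa*g_1$. These are even densities. Their variances are bounded uniformly in $k$, because $(\varphi^*)'$ and $(\psi^*)'$ are bounded in $\mathbb L^2$.

**Errors.** Call a sequence $(\zeta_j)_{j\in\mathbb Z}$ on the unit circle *admissible* if
$$\zeta_{-j}=\overline{\zeta_j},\qquad \zeta_j=1\ \text{ for }|j|\le9\nu,\qquad \operatorname{Re}(\zeta_j\overline{\zeta_{j+1}})\ge0.$$
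For such a sequence, set
$$w(y)=\sum_jw_je^{-ijy}=1+c_\alpha\sum_{|j|\ge\nu}\zeta_j|j|^{-\alpha}e^{-ijy},\qquad g_\zeta=\tfrac12g_1+\tfrac12g_0w.$$
The constant $c_\alpha>0$ is chosen so small that $|w-1|\le1/2$.

**Lemma 6.3.** *There is a constant $A_0(\alpha)$ such that $g_\zeta\in\mathcal G$ for all $k$, all admissible $\zeta$ and all $A\ge A_0(\alpha)$.*

*Proof.* The function $g_1^*=(2\pi)^{-1}\psi^**\psi^*$ is nonnegative and supported in $[-8\nu,8\nu]$. It is $\lesssim\langle u\rangle^{-\alpha}$ everywhere and $\gtrsim\langle u\rangle^{-\alpha}$ on $[-\nu,\nu]$. The function $g_0^*$ is nonnegative, vanishes outside $(-1,1)$ and is $\gtrsim1$ on $[-1/2,1/2]$. We have
$$2g_\zeta^*(u)=g_1^*(u)+\sum_jw_jg_0^*(u-j).$$
Near zero this equals $g_1^*+g_0^*$, so $g_\zeta$ is a centered density. The variance bound and the upper bound on $|g_\zeta^*|$ are immediate.

For $|u|\le9\nu$, all terms are nonnegative. The lower bound then comes from $g_1^*$ if $|u|\le\nu$, and from the integer $j$ nearest to $u$ otherwise. For $|u|>9\nu$, at most two consecutive terms remain. They form an angle of at most $\pi/2$, so the modulus of their sum is at least the modulus of each. ∎

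**Targets.** Let $f_0(x)=s_0\kappa(s_0x)$, with $s_0\le1/2$ so small that $\int\langle u\rangle^{2\beta}|f_0^*|^2\le L/2$. Call a real trigonometric polynomial $a(x)=\sum_sa_se^{isx}$ *admissible* if
$$a_0=1,\qquad |a-1|\le1/2,\qquad \sum_{s\ne0}\langle s\rangle^{2\beta}|a_s|^2\le1.$$
The integer translates of $f_0^*$ do not overlap. Hence $f_0a\in\mathcal F$, and
$$\|f_0a-f_0a'\|^2=\|f_0\|^2\sum_s|a_s-a'_s|^2.$$

**A more informative experiment.** Given $X=x$, draw independent variables $V_1,\dots,V_k$ and $U_1,\dots,U_k$. Each $V_l$ has density $g_1(\cdot-x)$. Each $U_l$ has density $w(\cdot-x)$ with respect to the uniform probability on $\mathbb R/2\pi\mathbb Z$.

With probability $1/2$, put $Y_l=V_l$. Otherwise, choose $Y_l=y\in U_l+2\pi\mathbb Z$ with probability $2\pi\kappa(y-V_l)$. These probabilities sum to one by Poisson summation. Given $X=x$, the $Y_l$ are independent with density $g_\zeta(\cdot-x)$. This randomization does not involve $a$ or $\zeta$. It therefore suffices to prove lower bounds when $(V,U)$ is observed for each individual.

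Let $\mathbb Q$ be the law of $V$ when $X\sim f_0$, and let $\pi_V$ be the corresponding conditional law of $X$. When $X\sim f_0a$, the density of $(V,U)$ with respect to $\mathbb Q$ times the uniform law is
$$p_{a,\zeta}(V,U)=\int a(x)\prod_{l=1}^kw(U_l-x)\,\pi_V(dx). \tag{12}$$

**Lemma 6.4.** *For a small constant $c>0$ and all real $s$,*
$$\mathbb E_{\mathbb Q}|\pi_V^*(s)|^2\lesssim\tau(s):=e^{-cs^2/k}+\langle s\rangle^{-6\alpha}.$$

*Proof.* The joint density of $(X,V)$ is $\Phi^2$, where $\Phi(x,V)=\varphi_0(x)\prod_l\psi(V_l-x)$ and $\varphi_0(x)=\sqrt{s_0}\,\varphi(s_0x)$. Let $\hat\Phi(p,V)$ be the Fourier transform of $\Phi$ in $x$, and let $Q(V)=\int\Phi^2dx$. Then
$$Q(V)\pi_V^*(s)=\frac1{2\pi}\int\hat\Phi(p,V)\hat\Phi(s-p,V)\,dp.$$
One of $|p|$ and $|s-p|$ is at least $|s|/2$. The Cauchy–Schwarz inequality and Plancherel's identity give
$$\mathbb E_{\mathbb Q}|\pi_V^*(s)|^2\le\frac4{2\pi}\int\!\!\int_{|p|\ge|s|/2}|\hat\Phi(p,V)|^2\,dp\,dV.$$
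The Fourier transform of $\Phi$ in all its variables is $\varphi_0^*(p+\sum_lp_l)\prod_l\psi^*(p_l)$. By Plancherel's identity in $V$, the last bound therefore equals
$$4\,\mathbb P\big(|P_0+P_1+\dots+P_k|\ge|s|/2\big).$$
Here the $P_l$ are independent, $P_0$ has density $|\varphi_0^*|^2/(2\pi)$, and the others have density $|\psi^*|^2/(2\pi)$. They are symmetric and bounded by $4\nu$. Their variances are bounded because $\alpha>3/2$.

Bernstein's inequality for bounded variables gives the bound $C\exp(-cs^2/(k+\nu|s|))$. This suffices if $\nu|s|\le k$. Otherwise $|s|>k/\nu\gtrsim\nu^{2\alpha-2}$, so $|s|/\nu\gtrsim|s|^{1-1/(2\alpha-2)}$. The last exponent is positive, and hence $e^{-c|s|/\nu}\lesssim\langle s\rangle^{-6\alpha}$. ∎

Introduce independent symmetric integer variables $J_0,J_1,\dots,J_k$ with
$$\mathbb P(J_0=j)\propto\tau(j),\qquad \mathbb P(J_l=j)\propto3^{\mathbb 1\{j\ne0\}}|w_j|^2\quad(l\ge1).$$
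Their laws do not depend on $\zeta$, and $\sum_j\tau(j)\asymp\sqrt k$. Put
$$S=J_0+J_1+\dots+J_k,\qquad \zeta_J=\prod_{l=1}^k\zeta_{J_l}.$$
For a prior $\Pi$ on admissible pairs $(a,\zeta)$, let $p_\Pi$ be the corresponding mixture of the densities (12).

**Proposition 6.5.** *Let $\Pi,\Pi'$ be finitely supported priors, and put $\Gamma_s(J)=\int a_s\zeta_J\,d(\Pi-\Pi')$. If $\Gamma_s$ vanishes identically for all but at most three values of $s$, then*
$$\chi^2(p_\Pi,p_{\Pi'})\le C\sqrt k\sum_s\mathbb E\big[|\Gamma_s(J)|^2\,\mathbb 1\{S=-s\}\big]. \tag{13}$$

*Proof.* Expand $p_\Pi-p_{\Pi'}=\sum_{j\in\mathbb Z^k}F_j(V)e^{-ij\cdot U}$. By (12),
$$F_j(V)=\prod_l|w_{j_l}|\ \sum_s\Gamma_s(j)\,\pi_V^*\Big(s+\sum_lj_l\Big).$$
Jensen's inequality bounds the reciprocal of the denominator:
$$\frac1{p_{\Pi'}(V,U)}\le2\iint\prod_l\frac1{w(U_l-x)}\,\pi_V(dx)\,d\Pi'.$$

Use the uniform probability on the circle, and put $\epsilon^2=\int(w-1)^2\lesssim\nu^{1-2\alpha}\le1/k$. We have $\int1/w\le1+2\epsilon^2$, $|1/w-1|\le2|w-1|$ and $1/w\le2$. For a constant $\phi_0$ and a mean zero function $\phi_1$, it follows that
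$$\int\frac{|\phi_0+\phi_1|^2}{w(\cdot-x)}\le(1+2\epsilon^2)|\phi_0|^2+4\epsilon|\phi_0|\|\phi_1\|+2\|\phi_1\|^2\le(1+6\epsilon^2)\big(|\phi_0|^2+3\|\phi_1\|^2\big).$$
Inequalities between nonnegative quadratic forms are preserved by tensor products. Hence
$$\chi^2(p_\Pi,p_{\Pi'})\le2(1+6\epsilon^2)^k\sum_j3^{\#\{l:\,j_l\ne0\}}\,\mathbb E_{\mathbb Q}|F_j|^2.$$
Apply the Cauchy–Schwarz inequality to the sum over $s$, and then Lemma 6.4. The factor $(1+6\epsilon^2)^k$ is bounded, and so is the normalizing constant $(1+3\epsilon^2)^k$ of the law of $(J_1,\dots,J_k)$. Finally, $\tau(s+\sum_lj_l)\asymp\sqrt k\,\mathbb P(J_0+\sum_lj_l=-s)$. This gives (13). ∎

To evaluate (13), let $r$ be the number of nonzero variables among $J_1,\dots,J_k$. It is binomial with bounded mean, so each of its moments is bounded.

Given $x>0$, call an index $l\ge1$ *large* if $r|J_l|>x$. The moduli $|J_l|$ of the other indices $l\ge1$ sum to at most $x$. Let $N$ be the number of large indices. Let $K$ be $\sum_{l=0}^k|J_l|$ minus the two largest of $|J_1|,\dots,|J_k|$.

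**Lemma 6.6.** *Uniformly in $x>0$ and $s\in\mathbb Z$, and for $p\in\{1,2,3\}$,*
$$\sqrt k\,\mathbb P(S=s,\ |J_0|>x)\lesssim\tau(x), \tag{14}$$
$$\sqrt k\,\mathbb P(S=s,\ N\ge p)\lesssim k^{p+1/2}x^{-1-p(2\alpha-1)}, \tag{15}$$
$$\sqrt k\,\mathbb E\big[K^2\mathbb 1\{S=s,\ N\ge2\}\big]\lesssim k^{7/2}x^{1-4\alpha}. \tag{16}$$

*Proof.* Given $J_1,\dots,J_k$, the equation $S=s$ determines $J_0$. This proves (14).

For (15), take a union bound over at most $k^p$ sets of indices. Consider the set $\{1,\dots,p\}$ and condition on the other variables. On the event that these $p$ indices are large, $r$ is determined by the conditioning. Sum over $|J_2|,\dots,|J_p|>x/r$. The equation $S=s$ then determines $J_1$, whose modulus must also exceed $x/r$. The conditional probability is thus
$$\lesssim(r/x)^{2\alpha+(p-1)(2\alpha-1)}=(r/x)^{1+p(2\alpha-1)}.$$
The moment bounds for $r$ give (15).

For (16), use the same argument with the two largest indices labeled $1$ and $2$. Then $K^2\le r\sum_{l\ne1,2}J_l^2$, which is determined by the conditioning. We have $\mathbb EJ_0^2\lesssim k$ and $\mathbb EJ_l^2\lesssim1$ for $l\ge1$. Moreover, $J_l$ affects $r$ by at most one. Hence the weight $K^2$ costs an additional factor of order $k$. ∎

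### 6.4. Proof of the lower bounds

**Proof of Proposition 3.2(i).** Fix $\zeta\equiv1$ and an integer $m\ge1$. For signs $z_s$, let
$$a(y)=1+2\eta\sum_{s=m+1}^{2m}z_s\cos(sy),\qquad \eta=cm^{-\beta-1/2}.$$
These polynomials are admissible for small $c$.

Take $x=m/2$. The event $|S|>m$ forces $|J_0|>x$ or $N\ge1$. We also have $\sqrt k\,\mathbb P(S=s)\lesssim1$ for every $s$. For neighboring sign vectors, (13)–(15) therefore give
$$n\chi^2\lesssim c^2nm^{-2\beta-1}\min\{1,\ \tau(m/2)+\rho(m)\}.$$
This is $\lesssim c^2$ for $m=\lceil m_\infty\rceil$. It is also $\lesssim c^2$ for $m=\lceil C(m_0\vee m_1)\rceil$ with $C$ large. Indeed, the polynomial terms are controlled by $m\ge m_1$, and the Gaussian term by
$$nm^{-2\beta-1}e^{-c'm^2/k}\le nk^{-\beta-1/2}e^{-m_0^2/k}\le1.$$
Assouad's lemma yields $\mathcal R^\circ\gtrsim m\eta^2\gtrsim m^{-2\beta}$ for both choices of $m$. ∎

**Common setting for (ii) and (iii).** Let $m\ge C\sqrt{k\log k}$ be an even integer, and put $x=m/4$. For large $C$, we have $m\ge9\nu$ and $\tau(x)\lesssim m^{-6\alpha}$.

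For a sign $\sigma$, take $a(y)=1+2\eta\sigma\cos(4my)$ with $\eta=cm^{-\beta}$. The two targets are at squared distance $\gtrsim m^{-2\beta}$. We pair them with sequences satisfying
$$\zeta_j=1\ \text{ for }|j|\le m,\qquad \zeta_j=\sigma\ \text{ for }|j|\ge2m.$$
Only $s\in\{0,\pm4m\}$ occur in (13).

Configurations $J$ with $|J_0|\le x$ and $N\le1$ contribute nothing to (13), for the following reasons.

- If $S=0$, all $|J_l|$ are at most $2x\le m$. Hence $a_0\zeta_J=1$.
- If $|S|=4m$, one $|J_l|$ is at least $2m$ and all others are at most $m$. Hence $a_{\pm4m}\zeta_J=\eta\sigma^2=\eta$.

By (14), (15) and $\beta\ge1$, the remaining configurations with $|S|=4m$ satisfy
$$\eta^2\sqrt k\,\mathbb P\big(|S|=4m,\text{ and }|J_0|>x\text{ or }N\ge2\big)\lesssim k^{5/2}m^{-4\alpha-1}. \tag{17}$$

**Proof of Proposition 3.2(ii).** For $\sigma=1$, take $\zeta\equiv1$. For $\sigma=-1$, take $\zeta_j=e^{i\omega(j)}$. Here $\omega$ is odd, equal to $0$ on $[0,m]$ and to $\pi$ on $[2m,\infty)$, and linear in between. Both sequences are admissible.

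Suppose that $S=0$, and label the two largest indices $1$ and $2$. Since $\omega$ is odd and $\pi/m$-Lipschitz,
$$|1-\zeta_J|\le\Big|\sum_{l\ge1}\omega(J_l)\Big|\le\frac\pi m\Big(|J_1+J_2|+\sum_{l\ge3}|J_l|\Big)\le\frac{2\pi K}m.$$
By (13), (14), (16) and (17),
$$n\chi^2\lesssim nk^{7/2}m^{-4\alpha-1}=(m_3/m)^{4\alpha+1}.$$
Choose $m$ to be a large multiple of $\sqrt{k\log k}\vee m_3$ and apply Le Cam's lemma. ∎

**Proof of Proposition 3.2(iii).** Let $z_{m+1},\dots,z_{2m}$ be independent uniform signs, and put $\sigma=z_{2m}$. Set $z_j=1$ for $0\le j\le m$ and $z_j=\sigma$ for $j\ge2m$. For $j\ge0$, define
$$\zeta_j=\begin{cases}iz_j,&\text{if $j$ is odd and }m<j<2m,\\ z_j,&\text{otherwise.}\end{cases}$$
Real and imaginary values alternate between $m$ and $2m$, so $\zeta$ is admissible. Put $\Lambda=nk^{5/2}m^{-4\alpha}=(m_2/m)^{4\alpha}$.

*Step 1: reduction to products of signs.* Each $a_s\zeta_J$ is a fixed number of modulus $1$ or $\eta$, multiplied by a monomial in the signs $z$. Give a configuration $J$ with $S=-s$ the weight $C\sqrt k|a_s|^2\mathbb P(J)$, with $C$ as in (13). Discard the configurations whose monomial is constant. For arbitrary priors $\Pi,\Pi'$ on $z$, (13) now reads
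$$\chi^2(p_\Pi,p_{\Pi'})\le\sum_eW_e\,|\Pi(z^e)-\Pi'(z^e)|^2. \tag{18}$$
Here $e$ runs over the remaining configurations, $W_e$ is the weight and $z^e$ is the monomial.

Call $e$ *exceptional* if $|S|=4m$, or $|J_0|>x$, or $N\ge3$. By (14), (15) and (17), the total weight of the exceptional configurations is
$$\lesssim k^{5/2}m^{-4\alpha-1}+m^{-6\alpha}+k^{7/2}m^{2-6\alpha}\lesssim\Lambda/n. \tag{19}$$
The last step uses $\alpha>2$ and $m^2\ge k$.

Any other $e$ has $S=0$ and exactly two large indices. The sum of their values has modulus at most $m/2$. One of the values has modulus greater than $m$, since the monomial is not constant. The two values therefore have opposite signs and moduli $j,j'>m/2$, and $z^e=z_jz_{j'}$. We say that $e$ *carries the edge* $\{j,j'\}$.

With $S'=J_0+J_3+\dots+J_k$, the total weight of this edge is
$$\lesssim k^{5/2}(jj')^{-2\alpha}\,\mathbb P(S'=j'-j)\lesssim(\Lambda/n)\,\mathbb P(S'=j'-j). \tag{20}$$
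By (19) and the first bound in (20), $\sum_eW_e\lesssim k^{5/2}m^{1-4\alpha}\le m^{-2}$. We may thus assume that $\sum_eW_e\le1/2$.

*Step 2: comparison with an erasure experiment.* Define an observation $O$ as follows. Independently of $z$, draw $e$ with probability $2W_e$ and reveal $(e,z^e)$. With the remaining probability, reveal nothing.

Let $I$ denote mutual information. Under any prior on $z$, the bound $\mathrm{KL}\le\chi^2$, (18) and Pinsker's inequality give
$$I(\sigma;V,U)\le\sum_eW_e\,\mathbb E\big|\mathbb E[z^e\mid\sigma]-\mathbb Ez^e\big|^2\le2\sum_eW_e\,I(\sigma;z^e)=I(\sigma;O).$$
The individuals are independent given $z$, so conditioning on the other observations only changes the prior on $z$. By the chain rule we may therefore replace the individuals one at a time, as in [20]. This gives
$$I(\sigma;\text{data})\le I(\sigma;O_1,\dots,O_n).$$

Let $\mathcal B$ be the event that an exceptional configuration is drawn, or that the drawn edges connect $\{j\le m\}$ to $\{j\ge2m\}$. This event is independent of $z$. Outside $\mathcal B$, flip $z_j$ for all $j\ge2m$ and for all $j$ connected to them. The flip preserves the prior and every revealed product, but it reverses $\sigma$. Hence
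$$I(\sigma;\text{data})\le\mathbb P(\mathcal B)\log2. \tag{21}$$

*Step 3: absence of percolation.* A connecting path may be taken to be self-avoiding, and it starts in $(m/2,m]$. Its edges come from distinct draws. Let $S_1',S_2',\dots$ be independent copies of $S'$. A union bound, with (19) and (20), yields
$$\mathbb P(\mathcal B)\le C\Lambda+m\sum_{p\ge1}(C\Lambda)^p\,\mathbb P(S_1'+\dots+S_p'\ge m).$$

The law of $J_0$ is a mixture of a discrete Gaussian law and a law with bounded third moment. Also, $\mathbb E|J_1|^3\lesssim1$ because $\alpha>2$. Since $(\sum_{l\ge1}|J_l|)^3\le r^2\sum_{l\ge1}|J_l|^3$, we can write $S'=R+R'$ with
$$\mathbb Ee^{tR/\sqrt k}\le Ce^{Ct^2},\qquad \mathbb E|R'|^3\lesssim k.$$
Chernoff's and Markov's inequalities give
$$\mathbb P(S_1'+\dots+S_p'\ge m)\le(Ce^{Ct^2})^pe^{-tm/(2\sqrt k)}+Cp^3k/m^3.$$

Suppose that $t\ge1$ and $tm\ge2\sqrt k\log k$. With $y=m/\sqrt k$, we then have
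$$me^{-tm/(2\sqrt k)}\le\big(ye^{-y/4}\big)\big(\sqrt k\,e^{-ty/4}\big)\lesssim1.$$
Since also $k/m^2\le1$, we conclude that
$$\mathbb P(\mathcal B)\lesssim\sum_{p\ge1}p^3\big(C\Lambda e^{Ct^2}\big)^p.$$
Choose $m$ to be a large multiple of the maximum in Proposition 3.2(iii). Then the right-hand side of (21) is at most $1/8$. By Pinsker's inequality, the laws of the data given $\sigma=1$ and given $\sigma=-1$ are within total variation distance $1/2$. Le Cam's lemma completes the proof. ∎

**Lower bound in Theorem 3.1.** We have
$$m_\star=m_\infty\wedge(m_0\vee m_1)\wedge(m_0\vee m_2)\wedge(m_0\vee m_3).$$
If $m_1\le m_0$, Proposition 3.2(i) suffices. Otherwise $m_1>\sqrt k$, so $nk^{-\beta-1/2}>k^{\alpha-3/2}$ and hence $m_0\gtrsim\sqrt{k\log k}$. Parts (i) and (ii) then give $\mathcal R\gtrsim m_\star^{-2\beta}$, unless
$$m_\star=m_0\vee m_2<m_1\wedge m_3.$$
In this remaining case, $nk^{5/2}\le m_\star^{4\alpha}$. Combining this with $m_\star<m_3$ and $m_\star<m_1$ gives
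$$m_\star<k<m_\star^{2\alpha-2\beta-1}. \tag{22}$$
Thus $\alpha>\beta+1\ge2$, and part (iii) applies. With $t=1$, it gives
$$\mathcal R\gtrsim\big(m_\star\vee\sqrt k\log k\big)^{-2\beta}\gtrsim(\log k)^{-\beta}m_\star^{-2\beta}. \tag{23}$$

It remains to remove the logarithm in cases (a) and (b).

- If $\alpha<\beta+3/2$, then (22) gives $m_\star\gtrsim\sqrt k\log k$. The first inequality in (23) suffices.
- If $n\ge k^{2\alpha-5/2+\delta_0}$, then $m_\star\ge m_2\ge k^{1/2+\delta_0/(4\alpha)}$. The same inequality suffices.
- If $n\le k^{2\alpha-5/2-\delta_0}$, then $m_2\le k^{1/2-\delta_0/(4\alpha)}$. Apply (iii) with $t=1\vee c\sqrt{\delta_0\log k}$ and $c$ small. All three terms of the maximum are then $\lesssim\sqrt{k\log k}\lesssim m_\star$. ∎

**Proof of Corollary 3.3.** The definitions give
$$m_1\le m_3\iff m_1^{\alpha-\beta}\le k,\qquad m_1\le m_2\iff m_1^{2\alpha-2\beta-1}\le k.$$
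Moreover, $\gamma\ge\gamma_\star$ is equivalent to $k\gtrsim m_1^\lambda$. In that case, either $m_1\lesssim m_2\wedge m_3$ or $m_1\lesssim\sqrt k\le m_0$. Hence $m_\star\asymp m_\infty\wedge(m_0\vee m_1)$, and $\mathcal R\asymp\mathcal R^\circ$.

If $\gamma<\gamma_\star$, then $m_1$ exceeds both $m_0$ and $m_2\wedge m_3$ by a power of $n$. Also $m_1\le m_\infty$ for large $n$, since $\rho(m_1)\le1$. Theorem 3.1 and Proposition 3.2(i) give the claim. ∎
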